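\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Lie}{\operatorname{Lie}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Orbits of polynomials with multiplicity-free symmetries\\
and equivalence testing in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie algebras have been used to recognize the orbits of the determinant, of monomials and of several other polynomials, one family at a time. We give a single algorithm for a large class of polynomials. Suppose that a form $f$ of degree $d$ in $n$ variables is invariant under a connected reductive group which acts on the variables without repeated irreducible summands. Let $m$ be the dimension of its space of invariants of degree $d$. From black boxes for $f$ and for an arbitrary form $g$, and without knowing the group, we decide whether $f$ and $g$ differ by a linear change of variables in randomized time quasi-polynomial in $n$, $d$ and $m$. The field is algebraically closed of characteristic~0, and we count field operations and root computations.

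This gives quasi-polynomial tests for the isomorphism of tight tensors, and for equivalence to any form which is characterized by a connected reductive group of symmetries. The second problem turns out to be equivalent to graph isomorphism. Without reductivity, it is as hard as the equivalence of arbitrary cubic forms. Our main tool is a quasi-polynomial algorithm for the orbit problem in any representation of the semidirect product of the diagonal torus by a permutation group.
\end{abstract}

\section{Introduction}

Two forms $f,g \in K[x_1,\ldots,x_n]$ of degree $d$ are \emph{equivalent} if
\begin{equation}\label{problem}
g(x)=f(Ax) \quad \text{for some } A \in GL_n(K).
\end{equation}
The known algorithms for deciding~(\ref{problem}) take exponential time, already for $d=3$. We show that quasi-polynomial time is enough when $f$ has sufficiently many continuous symmetries. Throughout the paper $K$ is algebraically closed of characteristic~0, and input forms are nonconstant. Running times refer to the algebraic model of Section~\ref{model}.

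We call a connected reductive group $H \subseteq GL_n$ \emph{multiplicity-free} if $K^n$ is a direct sum of pairwise nonisomorphic irreducible $H$-modules.\footnote{The condition concerns $K^n$ only. It is much weaker than the multiplicity-freeness of the whole polynomial ring.} Equivalently, the matrices that commute with $H$ commute with each other.

\begin{theorem}\label{main}
Let $f$ and $g$ be forms of degree $d$ in $n$ variables, given by black boxes. Assume that $f$ is invariant under a multiplicity-free connected reductive group $H$, and let $m$ be the dimension of the space of $H$-invariant forms of degree $d$. A randomized algorithm decides whether~(\ref{problem}) holds, and if so finds $A$, with $\mathrm{poly}(n,d,m)$ black box calls and in time
$$d^{O(1)}\exp\big((\log(n+m))^{O(1)}\big).$$
The algorithm is given neither $H$ nor $m$.
\end{theorem}

The existence of a multiplicity-free $H$ can be tested in randomized polynomial time. It holds for instance if the Lie algebra of $f$ contains a single matrix with $n$ distinct eigenvalues, since such a matrix is tangent to a torus of symmetries. As $m \leq n^d$, the running time is quasi-polynomial in $n$ for every fixed degree. Many important forms of large degree have $m=1$, as we explain next.

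\subsection{Polynomials characterized by their symmetries}

Koiran and Ressayre~\cite{KR} recognize the orbit of a monomial by diagonalizing its Lie algebra. Their algorithm works because this Lie algebra determines the monomial up to a scalar. Properties of this kind are central to geometric complexity theory~\cite{MS}. One would like to know whether they make the orbit problem easy in general, or whether each known algorithm depends on special features of its polynomial.

Let us say that a form $f$ is \emph{characterized} by a group $H$ if the $H$-invariant forms of the same degree are exactly the multiples of $f$. Monomials, determinants, Pfaffians and iterated matrix products are characterized by connected reductive groups. So are all relative invariants of reductive prehomogeneous vector spaces, and all contractions of networks of generic tensors (Section~\ref{examples}). The next two theorems answer the above question for connected groups. They have no hypothesis on multiplicities.

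\begin{theorem}\label{reductive}
Let $f$ and $g$ be forms of degree $d$ given by black boxes, where $f$ is characterized by an unknown connected reductive group $H$.
\begin{itemize}
\item[(i)] Problem~(\ref{problem}) reduces in randomized polynomial time to one instance of graph isomorphism.
\item[(ii)] It can be solved in randomized polynomial time if $d$ is bounded, or if $K^n$ is a sum of a bounded number of irreducible $H$-modules.
\item[(iii)] Graph isomorphism reduces in polynomial time to problem~(\ref{problem}) for forms characterized by connected reductive groups and given by arithmetic formulas.
\end{itemize}
\end{theorem}

\begin{theorem}\label{nonreductive}
The equivalence of arbitrary cubic forms reduces in polynomial time to the equivalence of cubic forms which are characterized by connected (not necessarily reductive) groups.
\end{theorem}

Characterization by symmetries is therefore of no help in itself. With reductivity, the problem has exactly the complexity of graph isomorphism. In particular, a polynomial bound in Theorem~\ref{main}, even for $m=1$, would give a polynomial bound for graph isomorphism in the same model.

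\subsection{Application to tight tensors}

A tensor in $K^{n_1}\otimes\cdots\otimes K^{n_c}$ is \emph{tight}~\cite{Strassen} if, in suitable bases, there are injective maps $\tau_j:\{1,\ldots,n_j\}\to\zz$ such that $\sum_j \tau_j(i_j)=0$ for every nonzero entry $(i_1,\ldots,i_c)$. The matrix multiplication tensors are the best known examples. Two tensors are \emph{isomorphic} if they lie in the same orbit of $GL_{n_1}\times\cdots\times GL_{n_c}$. We assume $c\geq 3$ and $n_j \geq 2$.

\begin{corollary}\label{tight}
Given two tensors with $M$ entries in arbitrary bases, one of them tight, we can decide whether they are isomorphic in randomized time $\exp((\log M)^{O(1)})$. This problem is at least as hard as graph isomorphism, already for $c=3$.
\end{corollary}

\subsection{Comparison with previous equivalence tests}

Kayal~\cite{Kayal} introduced the Lie-algebraic method and applied it to the determinant and the permanent. It was later applied to iterated matrix products~\cite{KNST,MNS}, to monomials~\cite{KR} and to the Hamiltonian cycle polynomial~\cite{Dewan}. Each of these papers starts from an explicit description of the Lie algebra of its target. Their tests run in polynomial time, often over smaller fields than ours, and we do not improve on them for their own families. Theorem~\ref{main} gives nothing useful for the permanent or the Hamiltonian cycle polynomial, for which $m$ is exponential in $d$.

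Two general results are closer to ours. Grochow~\cite{Grochow} proved that the conjugacy of semisimple matrix Lie algebras is equivalent to graph isomorphism, and that the conjugacy of diagonalizable ones is equivalent to code equivalence. Our proof of Theorem~\ref{reductive}(i) applies a version of his semisimple reduction to a Levi factor. What we add there is Proposition~\ref{structure}, which shows that this is enough. For Theorem~\ref{main} we must also treat the center. We avoid code equivalence by using Gram matrices, as is done for polytopes in~\cite{BDS}.

Brooksbank, Maglione and Wilson~\cite{BMW} reduce tensor isomorphism to an orbit problem for the normalizer of a Lie algebra, acting on the space of tensors annihilated by this algebra. They obtain polynomial time tests for certain families where this space is very small. We follow the same plan. The main new step is to solve the remaining orbit problem in time quasi-polynomial in the dimension of that space.

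\begin{theorem}\label{monomial}
Let $W \subseteq S_N$ be a permutation group given by generators, and let $U$ be a rational representation of $(K^*)^N\rtimes W$ of dimension $m$. We are given a basis of weight vectors, their weights in $\{-d,\ldots,d\}^N$ and the matrices of the generators of $W$. A randomized algorithm decides whether two vectors $u,v\in U$ lie in the same orbit, and if so finds a group element sending $u$ to $v$, in time $d^{O(1)}\exp((\log(N+m))^{O(1)})$.
\end{theorem}

When $W$ is trivial this is the orbit problem for tori, solved in polynomial time in~\cite{BDMWW}. When the torus acts trivially and $W$ permutes the coordinates of $U$, it is Babai's theorem on string isomorphism~\cite{Babai}, which we use as a subroutine. To our knowledge Theorem~\ref{monomial} is new, and no subexponential algorithm was known for Corollary~\ref{tight} or for the cubic case of Theorem~\ref{main}.

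\subsection{On the model of computation}\label{model}

As in~\cite{KR}, our algorithms are reductions to matrix diagonalization. An arithmetic operation, an equality test in $K$, a black box call and a bit operation each cost one unit. The roots of a univariate polynomial are available at a cost polynomial in its degree. We make no claim on the bit size of field elements. The algorithms use random integers and err with probability at most $1/3$.

To write down the group element in Theorems~\ref{main} and~\ref{monomial}, we also extract $e$-th roots at unit cost, with $e$ given in binary. This happens only at the last step and is not needed for the decision problems.

\subsection{Organization of the paper}

Section~\ref{background} collects facts on Lie algebras and permutation groups. In Section~\ref{graph} we attach a graph to a multiplicity-free group. We treat the case $m=1$ in Section~\ref{characterized}. Theorem~\ref{monomial} is proved in Section~\ref{orbits} and Theorem~\ref{main} in Section~\ref{general}. The hardness results are in Section~\ref{hardness}.

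\section{Background}\label{background}

Several steps require a random vector outside a hypersurface of polynomial degree. By the Schwartz--Zippel lemma, it is enough to draw its coordinates from a large set of integers. We choose this set so that the $j$-th such step fails with probability at most $1/(10j^2)$. In particular, we can find the linear relations between $r$ forms given by black boxes by evaluating them at $r$ random points~\cite[Lemma~14]{Kayal}.

\subsection{Background on Lie algebras and Levi factors}

We write $V=K^n$ and $(A\cdot f)(x)=f(A^{-1}x)$. The stabilizer of $f$ is an algebraic group $G_f$, with Lie algebra
$$\fg_f=\Big\{B\in M_n(K) : \sum_{i,j} b_{ij}x_j\frac{\partial f}{\partial x_i}=0\Big\}.$$
A basis of $\fg_f$ can be computed from a black box in randomized polynomial time~\cite[Lemma~22]{Kayal}. A form is invariant under a connected group if and only if it is annihilated by its Lie algebra. We refer to~\cite{Borel,Humphreys} for the standard structure theory.

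By a theorem of Mostow~\cite{Mostow}, the identity component of $G_f$ is a semidirect product $L\ltimes R$, where $R$ is the unipotent radical and $L$ is connected and reductive. Moreover, every connected reductive subgroup of $G_f$ is conjugate under $R$ to a subgroup of $L$. We call $L$ a \emph{Levi factor of $f$}. Levi factors are thus conjugate in $G_f$, and maximal among its connected reductive subgroups.

Enlarging a group shrinks both its centralizer and its space of invariants. In Theorems~\ref{main} and~\ref{reductive} we may therefore assume that $H$ is a Levi factor of~$f$.

\begin{lemma}\label{levi}
The Lie algebra $\fl$ of a Levi factor of $f$ can be computed from $\fg_f$ in randomized polynomial time.
\end{lemma}
\begin{proof}
We first compute a semisimple subalgebra $\fs$ complementary to the solvable radical of $\fg_f$. This amounts to solving polynomially many linear systems~\cite{deGraaf}. Let $\mathfrak c$ be the centralizer of $\fs$ in $\fg_f$. For a random $B\in\mathfrak c$, the generalized kernel of $\operatorname{ad}B$ on $\mathfrak c$ is a Cartan subalgebra $\mathfrak h$ of $\mathfrak c$. Let $\fz$ be the span of the semisimple parts of the matrices in a basis of $\mathfrak h$. We output $\fl=\fs\oplus\fz$.

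To justify this, take a Levi factor $L_0$, with Lie algebra $\fl_0$ of center $\fz_0$, and let $\fr=\Lie R$. By the Levi--Malcev theorem we may conjugate $L_0$ so that $[\fl_0,\fl_0]=\fs$. Then $\mathfrak c=\fz_0\oplus\fr^{\fs}$, where a superscript denotes a centralizer. This is the Lie algebra of a connected solvable subgroup of $G_f$ which centralizes $\fs$, and $\fz_0$ is the Lie algebra of a maximal torus of that subgroup. Its Cartan subalgebras are the conjugates of the centralizer of $\fz_0$. After a second conjugation of $L_0$ we therefore have $\mathfrak h=\fz_0\oplus\fr^{\fl_0}$. On this space, taking the semisimple part is the linear projection onto $\fz_0$. Hence $\fz=\fz_0$ and $\fl=\fl_0$.
\end{proof}

A \emph{pinning} of $\fl$ consists of a Cartan subalgebra $\ft$, a set of simple roots $\Pi\subseteq\ft^*$, and a nonzero root vector $E_a$ for each $a\in\Pi$. It determines root vectors $F_a$ for the roots $-a$, normalized so that $h_a=[E_a,F_a]$ satisfies $a(h_a)=2$. All pinnings are conjugate under $L$. A pinning can be computed in randomized polynomial time, by simultaneous diagonalization of $\operatorname{ad}\ft$; see~\cite{deGraaf}.

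\subsection{Background on permutation groups}\label{permback}

Let $W\subseteq S_N$ be given by generators. In polynomial time one can compute $|W|$, test membership, draw uniform random elements, and compute a chief series together with a composition series that refines it~\cite{KL,Seress}. Any element can be expressed by a short straight-line program in the generators, so a representation known on the generators can be evaluated everywhere. For any efficiently computable action of $W$, the orbit and the stabilizer of a point can be found in time polynomial in $N$ and in the length of the orbit.

\begin{theorem}[Babai~\cite{Babai}]\label{babai}
Given generators of $W\subseteq S_N$ and two strings of length $N$, the set of elements of $W$ which send the first string to the second can be computed in time $\exp((\log N)^{O(1)})$. If it is nonempty, it is returned as a coset of a subgroup given by generators.
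\end{theorem}

This includes the computation of isomorphisms and automorphism groups of labelled graphs. The next lemma depends on the classification of finite simple groups.

\begin{lemma}\label{simple}
Let $\Sigma$ be a nonabelian simple quotient of a subgroup of $S_N$. Then $|\Sigma|\leq N^{O(\log N)}$, or $\Sigma$ is an alternating group $A_t$ with $t\leq N$.
\end{lemma}
\begin{proof}
Stabilize the points $1,\ldots,N$ one after the other. The first stabilizer whose image in $\Sigma$ is proper has an image of index at most $N$. Hence $\Sigma$ is a primitive group of degree at most $N$. By Cameron's theorem~\cite{Cameron}, such a group has order $N^{O(\log N)}$ or has a normal subgroup $A_t^r$ with $5 \leq t\leq N$ and $r \geq 1$.
\end{proof}

\section{The graph of a multiplicity-free group}\label{graph}

Let $L\subseteq GL_n$ be connected and reductive, and fix a pinning of its Lie algebra $\fl$. The common kernel of the $E_a$ is spanned by highest weight vectors. The group is multiplicity-free if and only if $\ft$ acts on this kernel with distinct weights. We can test this by simultaneous diagonalization, and we now assume that it holds.

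Write $V=V_1\oplus\cdots\oplus V_k$, where $V_i$ is irreducible with highest weight $\lambda_i\in\ft^*$, and fix a highest weight vector $v_i \in V_i$. We call the $V_i$ \emph{blocks}. The centralizer of $L$ in $GL_n$ is the torus $T\simeq(K^*)^k$ of matrices that are scalar on each block.

The bilinear form $\tr(BB')$ is nondegenerate on $\ft$. Indeed, $\ft$ is the Lie algebra of a torus, so in a suitable basis of $V$ it is spanned by diagonal integer matrices. We denote by $(\cdot,\cdot)$ the dual form on $\ft^*$. The identity $\tr(hh_a)=a(h)\tr(E_aF_a)$ for $h \in \ft$ shows that $h_a$ is proportional to the vector dual to $a$. Therefore
\begin{equation}\label{coroot}
\beta(h_a)=2(\beta,a)/(a,a)\qquad\text{for all }\beta\in\ft^*.
\end{equation}

We define a complete labelled graph $\Gamma$, with loops, on at most $2n$ vertices. It has a \emph{root vertex} for each $a\in\Pi$ and a \emph{block vertex} for each $\lambda_i$. The edge between $\beta$ and $\gamma$ has label $(\beta,\gamma)$. Isomorphisms must preserve the labels and the two kinds of vertices. Since labels are only compared for equality, they can be replaced by small integers.

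\begin{proposition}\label{conjugacy}
Let $L$ and $L'$ be two multiplicity-free groups, each equipped with the above data.
\begin{itemize}
\item[(i)] For each isomorphism $\sigma:\Gamma\to\Gamma'$ there is a unique matrix $A_\sigma$ such that
$$A_\sigma v_i=v'_{\sigma(i)} \quad\text{and}\quad A_\sigma F_a=F'_{\sigma(a)}A_\sigma\qquad\text{for all } i \text{ and } a.$$
It is invertible, sends $V_i$ to $V'_{\sigma(i)}$, conjugates $\fl$ to $\fl'$, and can be computed in polynomial time.
\item[(ii)] Every $B \in GL_n$ such that $B\fl B^{-1}=\fl'$ has the form $B=A_\sigma tC$, where $\sigma:\Gamma\to\Gamma'$ is an isomorphism, $t\in T$ and $C\in L$.
\end{itemize}
\end{proposition}
\begin{proof}
An element of $\ft$ on which all the $a$ and all the $\lambda_i$ vanish acts as zero on $V$. The vertices of $\Gamma$ therefore span $\ft^*$. As the form is nondegenerate, the linear relations between them are the kernel of their Gram matrix. It follows that $\sigma$ extends to a linear isometry $\ft^*\to\ft'^*$.

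Let $\psi:\ft\to\ft'$ be its inverse transpose. By~(\ref{coroot}), $\psi(h_a)=h'_{\sigma(a)}$ and $\sigma$ preserves the Cartan integers. Also, $\psi$ maps the center of $\fl$, which is the common kernel of the roots, onto the center of $\fl'$. By the isomorphism theorem for semisimple Lie algebras, $\psi$ extends to an isomorphism $\fl\to\fl'$ with $E_a\mapsto E'_{\sigma(a)}$ and $F_a\mapsto F'_{\sigma(a)}$. Through this isomorphism, $V_i$ and $V'_{\sigma(i)}$ are irreducible modules with the same highest weight. There is thus a module isomorphism between them which sends $v_i$ to $v'_{\sigma(i)}$. The direct sum of these maps is $A_\sigma$.

Applying the $F_a$ repeatedly to the $v_i$, and discarding dependent vectors, produces a basis of $V$. The required identities prescribe the images of these basis vectors. This proves uniqueness and gives the algorithm.

For~(ii), the conjugacy of pinnings provides $C\in L$ such that $B'=BC^{-1}$ carries the pinning of $\fl$ to that of $\fl'$. Then $B'$ carries the $F_a$ to the $F'_a$ and the lines $Kv_i$ to the lines $Kv'_i$, in some order. Since conjugation preserves traces, the resulting bijection $\sigma$ is an isomorphism of graphs. The matrix $A_\sigma^{-1}B'$ commutes with each $F_a$ and multiplies each $v_i$ by a scalar, so it belongs to $T$.
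\end{proof}

Take $L'=L$ with the same data. By uniqueness, $\sigma\mapsto A_\sigma$ is then a representation of $W=\operatorname{Aut}\Gamma$. We obtain an action of $T\rtimes W$ on $V$ which normalizes $L$. When $L$ is a Levi factor of $f$ we write $\Gamma(f)$ for $\Gamma$. By~(ii) and Mostow's theorem, the isomorphism class of $\Gamma(f)$ depends only on the orbit of $f$.

\section{Forms characterized by a reductive group}\label{characterized}

\subsection{Examples}\label{examples}

Suppose that a connected reductive group $G$ has a dense orbit in $V$, and that $f$ is a relative invariant with character $\chi$; see~\cite{SK}. Then $f$ is characterized by the identity component $H$ of $\ker\chi$. Indeed, $G/H$ is a one-dimensional torus, so the $H$-invariants of degree $d$ are spanned by relative invariants $p$ whose characters are rational powers of $\chi$. Some quotient $p^a/f^b$ with $a>0$ is then $G$-invariant, hence constant. Comparing degrees gives $a=b$, and $p$ is a multiple of $f$. This covers monomials, determinants, symmetric determinants and Pfaffians.

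For a second family, take a graph without loops and with a dimension $w_e$ on each edge. Place a tensor of new variables at each vertex, and contract along the edges. The resulting form is invariant under $\prod_e GL_{w_e}$, and under the rescalings of the tensors by scalars of product~1. The rescalings force an invariant of the same degree to be linear in each tensor. Such an invariant is unique up to a scalar, because $K^{w}\otimes (K^{w})^*$ contains a single line of $GL_w$-invariants. Paths and cycles give the iterated matrix products.

\subsection{The structure of the Levi factor}

The Lie algebra of a monomial in all $n$ variables is a hyperplane in the space of diagonal matrices~\cite{KR}. The next result shows that the general case differs only by a semisimple summand.

\begin{proposition}\label{structure}
Suppose that $f$ is characterized by a connected reductive group, and let $L$ be a Levi factor of $f$. Then $L$ is multiplicity-free, $f$ is homogeneous of some degree $d_i$ in each block $V_i$, and the center of $\fl$ is
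\begin{equation}\label{center}
\Big\{(\mu_1,\ldots,\mu_k)\in\Lie T:\ \sum_i d_i\mu_i=0\Big\}.
\end{equation}
Moreover, $k\leq d+1$.
\end{proposition}
\begin{proof}
The centralizer $Z$ of $L$ in $GL_n$ is a product of groups $GL_{m_i}$, where the $m_i$ are the multiplicities in $V$. It preserves the space of $L$-invariant forms of degree $d$, which is the line $Kf$. Let $Z_0$ be the identity component of the kernel of the character by which $Z$ acts on this line. The group $LZ_0$ is connected and reductive, and it fixes $f$. By maximality $Z_0\subseteq L$, so $Z_0$ is commutative. Since it contains $\prod_i SL_{m_i}$, every $m_i$ is equal to~1.

Thus $Z=T$ and $f$ is an eigenvector of $T$, which gives the degrees $d_i$. The space~(\ref{center}) is $\Lie Z_0=\Lie T\cap\fg_f$. It contains the center of $\fl$, and we have just seen that it is contained in $\fl$.

Finally, let $V_0$ be the sum of the blocks with $d_i=0$, and let $L_+$ be the image of $L$ acting on the sum of the other blocks. The group $L_+\times GL(V_0)$ fixes $f$ and contains $L$, so it is equal to $L$. Hence at most one $d_i$ vanishes.
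\end{proof}

\subsection{The algorithm}

In this situation we can replace $\Gamma(f)$ by a sparser graph $\Delta(f)$ on the same vertices. The $i$-th block vertex has label $d_i$. There is an arc with label $\beta(h_a)$ from a vertex $\beta$ to another vertex $a \in \Pi$ whenever this integer is nonzero. The root vertices induce the Dynkin diagram, which is a forest. For a monomial in all $n$ variables, $\Delta(f)$ is just the list of exponents.

\begin{enumerate}
\item Compute Levi factors of $f$ and $g$, and pinnings of their Lie algebras $\fl$ and $\fl'$.
\item Reject unless $\fl'$ is multiplicity-free and its center is a hyperplane of $\Lie T'$. Read the degrees $d_i$ and $d'_i$ from the equations of the two centers, normalized so that their coefficients sum to $d$.
\item Find an isomorphism $\sigma:\Delta(f)\to\Delta(g)$. Reject if there is none.
\item Compute the matrix $A$ such that $Av_i=v'_{\sigma(i)}$ and $AF_a=F'_{\sigma(a)}A$ for all $i$ and $a$. Multiply it by a scalar so that $A\cdot f=g$, and output $A^{-1}$.
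\end{enumerate}
The normalization at step~2 is possible because the identity matrix does not belong to $\fg_g$.

\begin{proof}[Proof of Theorem~\ref{reductive}(i) and (ii)]
If $f$ and $g$ are equivalent, their Levi factors are conjugate. Steps~2 and~3 then succeed by Proposition~\ref{structure}, Proposition~\ref{conjugacy} and~(\ref{coroot}).

Conversely, suppose that these steps succeed. The map $\sigma$ identifies the Cartan matrices of $[\fl,\fl]$ and $[\fl',\fl']$, and the highest weights of the blocks for these algebras. As in Proposition~\ref{conjugacy}, the matrix $A$ exists, conjugates $[\fl,\fl]$ to $[\fl',\fl']$ and sends $V_i$ to $V'_{\sigma(i)}$. Since $d_i=d'_{\sigma(i)}$, it also conjugates the centers. Hence $A^{-1}\cdot g$ is annihilated by $\fl$ and is a multiple of $f$. The scalar at step~4 is obtained from an evaluation at a random point and a $d$-th root.

All steps except the third take polynomial time, which proves~(i). Under either hypothesis of~(ii), $k$ is bounded. We can then try all bijections between the block vertices. Each of them leaves an isomorphism problem for labelled forests, which is solvable in polynomial time.
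\end{proof}

The algorithm also runs in polynomial time when $\Delta(f)$ has bounded valence, by Luks's theorem~\cite{Luks}.

\section{Orbits under a torus and a permutation group}\label{orbits}

In this section we prove Theorem~\ref{monomial}. Two obstacles prevent a direct appeal to Theorem~\ref{babai}: the group $W$ need not permute any basis of $U$, and the torus is infinite. We deal with them in this order.

\subsection{Lines with short orbits}

The following lemma combines Clifford theory with small conjugacy classes, in the spirit of the matrix group algorithms of Beals and Babai~\cite{BB}.

\begin{lemma}\label{halving}
Let $W\subseteq S_N$, and let $\rho:W\to GL(U)$ be irreducible of dimension $m\geq 2$. There is a nonzero subspace of dimension at most $m/2$ whose $W$-orbit has length at most $Q=m^3N^{O(\log N)}$. It can be found in expected time $Q^{O(1)}$.
\end{lemma}
\begin{proof}
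Compute a chief series of $W$. Let $M$ be its smallest term which does not act by scalars, and let $M_0$ be the term just below. The elements of $M$ which act by scalars form a normal subgroup of $W$, and this subgroup must be $M_0$.

If $\rho(M)$ is commutative, it has between 2 and $m$ common eigenspaces and $W$ permutes them. We output the smallest one.

Assume now that $\rho(M)$ is not commutative. It is enough to find an element $x\in M\setminus M_0$ whose image in $M/M_0$ has at most $Q/m$ conjugates under $W$. Indeed, $\rho(x)$ is diagonalizable and not scalar, and its set of eigenspaces depends only on $xM_0$. Its smallest eigenspace then has the required properties. There are two cases.

Suppose first that $M/M_0$ is abelian. The preimage in $M$ of the center of $\rho(M)$ is normal in $W$, so it is equal to $M_0$. Commutators in $\rho(M)$ are scalars. Each $\rho(y)$ with $y \in M$ is therefore a common eigenvector for the action of $M$ by conjugation on $\operatorname{End}(U)$. Two elements give the same character only if they are congruent modulo $M_0$. Eigenvectors for distinct characters are independent, so $|M/M_0|\leq m^2$ and any $x$ will do.

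Otherwise, $M/M_0$ is a product of $r\leq\log_2 N!$ isomorphic nonabelian simple groups, which $W$ permutes. A composition series provides one of the factors, say $\Sigma$. If $|\Sigma|\leq N^{O(\log N)}$, any nontrivial element of $\Sigma$ will do, since it has at most $r|\Sigma|$ conjugates. By Lemma~\ref{simple}, the only remaining case is $\Sigma\simeq A_t$ with $15\leq t\leq N$. Automorphisms of $A_t$ preserve 3-cycles, so a 3-cycle has at most $rt^3$ conjugates under $W$.

To find a 3-cycle, read $t$ from $|\Sigma|$ and choose $\ell$ prime to~6 with $t-8\leq\ell\leq t-3$. A random element of $A_t$ consists of an $\ell$-cycle, a 3-cycle and fixed points with probability
$$\frac{2}{3\ell\,(t-3-\ell)!}\geq\frac{1}{180t}.$$
In that case its $\ell$-th power is a 3-cycle. We draw such powers until we obtain a nontrivial element whose class, enumerated with a cutoff, has size at most $rt^3$.
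\end{proof}

\begin{proposition}\label{lines}
In the setting of Theorem~\ref{monomial}, there is a $W$-stable set $X$ of lines which spans $U^*$, each line lying in a weight space of the torus, with $|X|\leq\exp(O(\log^3(N+m)))$. It can be computed within the time bound of that theorem.
\end{proposition}
\begin{proof}
A representation of a finite group can be split into irreducibles by taking the eigenspaces of a random element of its commutant, which is a product of full matrix algebras.

Consider first an irreducible representation of a subgroup of $W$, of dimension at most $m$. Apply Lemma~\ref{halving}, replace the group by the stabilizer of the subspace found, and replace the representation by an irreducible summand of this subspace. After at most $\log_2m$ rounds we reach a line. Its stabilizer in the initial subgroup has index at most $Q^{\log_2m}$, and its orbit spans the initial representation by irreducibility.

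Now for each weight space of $U^*$ compute its stabilizer, which has index at most $m$ in $W$. Split the weight space into irreducibles under this stabilizer, and find a line as above in each summand. The union of the $W$-orbits of these lines has at most $m^2Q^{\log_2m}$ elements.
\end{proof}

\subsection{Reduction to string isomorphism}

Let $e=|W|$, and let $T=(K^*)^N$ in this subsection. We choose a linear form $\varphi_x$ spanning each line $x\in X$, in such a way that the forms chosen in one orbit are $W$-translates of each other. The map $y\mapsto(\varphi_x(y))_{x \in X}$ embeds $U$ in $K^X$. In these coordinates the action reads
\begin{equation}\label{action}
(t\cdot y)_x=t^{\alpha_x}y_x,\qquad (w\cdot y)_{wx}=c(w,x)\,y_x,
\end{equation}
where $\alpha_x\in\zz^N$ and $\alpha_{wx}=w\alpha_x$. By our choice of the $\varphi_x$, each $c(w,x)$ is an eigenvalue of an element of $W$. Hence $c(w,x)^e=1$.

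We maintain a subgroup $W'$, initially $W$, and ask whether $v\in TW'u$. Let $\sim$ be a $W'$-invariant equivalence relation whose classes are unions of $T$-orbits. The set of $w\in W'$ such that $wu\sim v$ is empty or is a coset $W''w_0$. To \emph{refine along $\sim$} means to reject in the first case, and to replace $(W',u)$ by $(W'',w_0u)$ in the second. This does not change the answer. Afterwards $wu\sim v$ for all $w\in W'$.

We first refine along the relation ``same support'', which is an instance of string isomorphism. We then discard the coordinates outside the common support of $u$ and $v$. From now on all vectors belong to the group $(K^*)^X$. Consider the lattice
$$\Lambda=\Big\{\lambda\in\zz^X:\ \sum_x\lambda_x\alpha_x=0\Big\}.$$
It is stable under $W'$, and it is a direct summand of $\zz^X$ as an abelian group. For an integer $q\geq1$ we write
$$y\equiv_q y' \quad\text{if}\quad (y/y')^{q\lambda}=1\text{ for all }\lambda\in\Lambda.$$
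These relations are $W'$-invariant, since the factors $c(w,x)$ cancel in a quotient. Moreover, $y\equiv_1y'$ if and only if $y\in Ty'$. Indeed, the relation says that $\alpha_x\mapsto y_x/y'_x$ defines a homomorphism from a subgroup of $\zz^N$ to $K^*$, and such a homomorphism extends to $\zz^N$ because $K^*$ is divisible.

Our goal is thus to refine along $\equiv_1$. We cannot simply list the values $y^\lambda$ on a basis of $\Lambda$, because $W'$ need not permute any such basis. The next lemma replaces this list by a string which loses only roots of unity. Their orders have only small prime factors, and Lemma~\ref{prime} will then recover them one prime at a time.

\begin{lemma}\label{string}
In time polynomial in $N$, $|X|$ and $\log d$ we can construct and evaluate a $T$-invariant map $s:(K^*)^X\to(K^*)^X$ such that:
\begin{itemize}
\item[(i)] $s(wy)_{wx}=s(y)_x$ for all $w\in W'$ and $x \in X$;
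\item[(ii)] $s(y)=s(y')$ implies $y\equiv_{e^2}y'$.
\end{itemize}
\end{lemma}
\begin{proof}
There is a $W'$-equivariant homomorphism $\pi:\zz^X\to\Lambda$ whose restriction to $\Lambda$ is multiplication by $e$. To see this, take any projection $\pi_0$ onto $\Lambda$ and set
$$\pi=\frac{e}{|W'|}\sum_{w\in W'}w\pi_0w^{-1}.$$
We do not compute this sum. The conditions on $\pi$ form a system of linear equations over $\zz$, in which equivariance is imposed only for the generators of $W'$. A solution can be found in polynomial time~\cite{KB}.

Let $(\delta_x)$ be the standard basis of $\zz^X$, and define $s(y)_x=y^{e\pi(\delta_x)}$. This monomial is evaluated by repeated squaring. It is $T$-invariant because $\pi(\delta_x)\in\Lambda$. Property~(i) follows from~(\ref{action}), the equivariance of $\pi$ and the identity $c(w,x)^e=1$. If $s(y)=s(y')$ then $(y/y')^{e\pi(\lambda)}=1$ for all $\lambda\in\zz^X$. Taking $\lambda\in\Lambda$ gives~(ii).
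\end{proof}

\begin{lemma}\label{prime}
Let $p$ be a prime, and suppose that $wu\equiv_{pq}v$ for all $w\in W'$. Refinement along $\equiv_q$ reduces to one instance of string isomorphism on $N+p|X|$ points, in time polynomial in $N$, $|X|$, $p$ and $\log(qd)$.
\end{lemma}
\begin{proof}
Identify the group of $p$-th roots of unity with $\ff_p$. Each $y\equiv_{pq}u$ defines a homomorphism
$$\chi(y)\in\Hom(\Lambda,\ff_p),\qquad \lambda\mapsto(y/u)^{q\lambda}.$$
Two such vectors satisfy $y\equiv_qy'$ if and only if $\chi(y)=\chi(y')$. Since $\Lambda$ is a direct summand of $\zz^X$, the restriction map $\ff_p^X\to\Hom(\Lambda,\ff_p)$ is onto. Let $C$ be its kernel. We view $\chi(y)$ as a coset of $C$, and we can compute it by linear algebra from its values on a basis of $\Lambda$.

Let $W'$ act on $\ff_p^X$ by permuting the coordinates. We have $wy/u=(wy/wu)(wu/u)$, and $wy/wu$ is obtained from $y/u$ by permuting the coordinates. Therefore
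$$\chi(wy)=w\chi(y)+\chi(wu).$$
It follows that
$$\widehat W=\{(a,w):\ w\in W',\ a\in\chi(wu)\}$$
is a subgroup of $\ff_p^X\rtimes W'$. It is generated by a basis of $C$ and by one lift of each generator of $W'$.

Let $(a,w)$ act on $\{1,\ldots,N\}$ through $w$, and on $X\times\ff_p$ by
$$(x,i)\mapsto(wx,\ i+a_{wx}).$$
This is a faithful action of $\widehat W$ on the disjoint union of the two sets. The element $(a,w)$ sends the graph of the zero function $X \to \ff_p$ to the graph of $a$. Choose $b\in\chi(v)$. The elements of $\widehat W$ which send the graph of~0 to the graph of $b$ are the pairs $(b,w)$ with $\chi(wu)=\chi(v)$. They are the solutions of a string isomorphism problem for the indicator strings of the two graphs. Their restrictions to $\{1,\ldots,N\}$ form the set $\{w \in W':wu\equiv_qv\}$.
\end{proof}

The complete algorithm is as follows.
\begin{enumerate}
\item Compute $X$ by Proposition~\ref{lines}, and embed $u$ and $v$ in $K^X$.
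\item Refine along ``same support'' and discard the zero coordinates.
\item Refine along the relation $s(y)=s(y')$ of Lemma~\ref{string}. Set $q=e^2$.
\item While $q>1$, choose a prime $p$ dividing $q$, replace $q$ by $q/p$, and refine along $\equiv_q$ by Lemma~\ref{prime}.
\item Accept. Solve the equations $t^{\alpha_x}=v_x/u_x$, and output $t$ together with the product of the elements $w_0$ applied to $u$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{monomial}]
Refinements preserve the answer, so any rejection is correct. By Lemma~\ref{string}(i), step~3 is an instance of string isomorphism. By Lemma~\ref{string}(ii), it ensures that $wu\equiv_{e^2}v$ for all $w\in W'$. The hypothesis of Lemma~\ref{prime} therefore holds at each iteration of step~4. If we reach step~5 then $u\equiv_1v$, so the equations have a solution. A Smith normal form of the matrix $(\alpha_x)$ reduces them to the extraction of at most $N$ roots.

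Since $e$ divides $N!$, step~4 has $O(N\log N)$ iterations and only involves primes $p\leq N$. Every call to Theorem~\ref{babai} is thus on at most $N(1+|X|)$ points. The time bound follows from the estimate on $|X|$.
\end{proof}

\section{The general equivalence test}\label{general}

We can now present the algorithm of Theorem~\ref{main}.
\begin{enumerate}
\item Compute Levi factors of $f$ and $g$. Reject if that of $g$ is not multiplicity-free.
\item Reject if $\Gamma(g)$ and $\Gamma(f)$ are not isomorphic. Otherwise take an isomorphism $\sigma_0:\Gamma(g) \to \Gamma(f)$ and replace $g$ by $A_{\sigma_0}\cdot g$. The two forms now have a common Levi factor $L$.
\item Compute generators of $W=\operatorname{Aut}\Gamma(f)$ and their matrices $A_\sigma$.
\item Compute the smallest space of forms $U$ which contains $f$ and $g$ and is stable under $T\rtimes W$, together with the action of this group on $U$.
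\item Apply Theorem~\ref{monomial} to $f,g\in U$. If it finds $B \in T\rtimes W$ with $B\cdot f=g$, output $B^{-1}A_{\sigma_0}$. Otherwise, reject.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Equivalent forms have conjugate Levi factors and isomorphic graphs, so the rejections at steps~1 and~2 are correct. An output at step~5 clearly satisfies~(\ref{problem}).

Suppose that after step~2 we have $g=B\cdot f$ for some $B \in GL_n$. Both $L$ and $BLB^{-1}$ are Levi factors of $g$. After multiplying $B$ on the left by an element of $G_g$, we may assume that $B$ normalizes $L$. By Proposition~\ref{conjugacy}(ii), $B=A_\sigma tC$ with $\sigma\in W$, $t\in T$ and $C\in L$. Since $C$ fixes $f$, the two forms lie in the same orbit of $T\rtimes W$, and step~5 succeeds.

It remains to implement step~4. The group $T\rtimes W$ normalizes $L$, so $U$ consists of $L$-invariant forms and $\dim U\leq m$. Let $t_i\in T$ act as $1/2$ on $V_i$ and as the identity on the other blocks. Start from a basis of the span of $f$ and $g$. Apply the $t_i$ and the matrices $A_\sigma$ from step~3 to each basis element, and add the result to the basis whenever it lies outside the current span. Each basis element is a translate of $f$ or $g$ by a known matrix, so it can be evaluated by one black box call. The linear dependence tests of Section~\ref{background} therefore let us complete this process in time $\mathrm{poly}(n,d,m)$. They also yield the matrices of the generators on the final space.

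A form of degree $\alpha_i$ in the block $V_i$ is multiplied by $2^{\alpha_i}$ under $t_i$. The final space, being stable under the $t_i$, is thus spanned by forms homogeneous in each block. Hence it is stable under $T$ and equal to $U$. A simultaneous diagonalization of the $t_i$ gives a basis of weight vectors and their weights.

At step~5 we take for $N\leq 2n$ the number of vertices of $\Gamma(f)$, and we let the coordinates of $(K^*)^N$ indexed by root vertices act trivially. The time bound follows from Theorems~\ref{babai} and~\ref{monomial}. The black boxes are called only at steps~1 and~4.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{tight}]
View the tensors as multilinear forms $f$ and $g$ on $V=K^{n_1}\oplus\cdots\oplus K^{n_c}$, with $f$ tight. Let $P=\prod_j GL_{n_j}$. We run the above algorithm with $G_f \cap P$ and $G_g \cap P$ in place of the stabilizers. Their Lie algebras consist of the block diagonal matrices in $\fg_f$ and~$\fg_g$.

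The maps $\tau_j$ define a one-parameter subgroup of $G_f\cap P$. Together with the rescalings of the $c$ summands by scalars of product~1, it generates a torus with distinct weights on $V$. The invariants of degree $c$ of this torus are multilinear. A Levi factor is therefore multiplicity-free, and $m\leq M$.

Each block $V_i$ lies in one of the $c$ summands, and we add the index of this summand to the label of its vertex. Then $T$ and all the $A_\sigma$ lie in $P$. In Proposition~\ref{conjugacy}(ii), a matrix $B\in P$ induces an isomorphism which respects the new labels. The proof of Theorem~\ref{main} now applies with $P$ in place of $GL_n$.
\end{proof}

\section{Hardness}\label{hardness}

\subsection{Reductions from graph isomorphism}

\begin{proof}[Proof of Theorem~\ref{reductive}(iii)]
We may assume that the two graphs have the same numbers of vertices and edges. After adding two universal vertices to each, we may also assume that all degrees are at least~2. For such a graph $G$, introduce a vector $x_u$ of two variables for each vertex and a $2\times2$ matrix $Y_e$ of variables for each edge. Orient the edges arbitrarily and set
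$$f_G=\prod_{e=(u,v)}x_u^{\mathsf T}Y_e\,x_v.$$

This form is invariant under one copy of $SL_2$ for each vertex $u$, acting on $x_u$ and on the corresponding index of the incident matrices. It is also invariant under a subtorus of codimension~1 in the group that rescales the $x_u$ and the $Y_e$. An invariant of this subtorus of degree $\deg f_G$ must be linear in each $Y_e$ and of degree $\delta_u=\deg u$ in each $x_u$. As a module over the product of the groups $SL_2$, the space of such forms is
$$\bigotimes_u\Big(S^{\delta_u}K^2\otimes(K^2)^{\otimes\delta_u}\Big).$$
The module $S^\delta K^2$ is self-dual and occurs exactly once in $(K^2)^{\otimes\delta}$. The invariants thus form a line, and $f_G$ is characterized by a connected reductive group.

Isomorphic graphs give forms which differ by a permutation of the variables. Conversely, the cubics $x_u^{\mathsf T}Y_ex_v$ are irreducible, so an equivalence matches the factors of the two forms. The second derivatives of such a cubic span the space $D_e$ of linear forms in $x_u$, $x_v$ and $Y_e$. For $e\neq e'$, the intersection $D_e\cap D_{e'}$ is spanned by the variables of the common endpoint, or is zero if there is none. Since all degrees are at least~2, the vertices correspond exactly to the nonzero intersections, and incidence corresponds to inclusion. An equivalence therefore induces an isomorphism of the graphs.
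\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{tight}]
The isomorphism problem for bipartite graphs with specified sides is as hard as graph isomorphism. For such a graph $G$, with vertices numbered in $\{1,\ldots,N\}$, consider the trilinear form $\sum_{uv\in G}x_uy_vz_{uv}$. It is tight, with weights $u$, $Nv$ and $-u-Nv$. Isomorphic graphs give isomorphic tensors.

The diagonal matrices which fix this tensor form a group whose identity component $D_G$ has distinct weights. Its centralizer is diagonal, so $D_G$ is a maximal torus of the stabilizer. By the conjugacy of maximal tori, an isomorphism between the tensors of $G$ and $G'$ can be chosen to conjugate $D_G$ to $D_{G'}$. It then sends variables to multiples of variables, and induces an isomorphism from $G$ to $G'$.
\end{proof}

\subsection{Dropping reductivity}

To a nonzero cubic form $c(x_1,\ldots,x_n)$ we associate the cubic form in $2n+2$ variables
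$$F_c(t,x,y,z)=t^2z+t\sum_{i=1}^n x_iy_i+c(x).$$
Polynomials of this shape occur in the study of affinely homogeneous hypersurfaces~\cite{FK}. Theorem~\ref{nonreductive} follows from the next proposition.

\begin{proposition}
The form $F_c$ is characterized by the identity component of its stabilizer. Two forms $F_c$ and $F_{c'}$ are equivalent if and only if $c$ and $c'$ are.
\end{proposition}
\begin{proof}
Let $c_{ij}=\frac12\,\partial^2c/\partial x_i\partial x_j$, so that $\sum_jx_jc_{ij}=\partial c/\partial x_i$. The following linear vector fields annihilate $F_c$:
\begin{gather*}
D_i=t\,\partial_{x_i}-y_i\,\partial_z-\sum_jc_{ij}(x)\,\partial_{y_j},\qquad
D'_i=t\,\partial_{y_i}-x_i\,\partial_z,\\
D=t\,\partial_t-\sum_iy_i\,\partial_{y_i}-2z\,\partial_z.
\end{gather*}
Let $P$ be a cubic form annihilated by all of them. On the affine hyperplane $t=1$, use the coordinates $x$, $y$ and $w=F_c(1,x,y,z)$. In these coordinates $D'_i=\partial_{y_i}$ and $D_i=\partial_{x_i}-\sum_jc_{ij}\partial_{y_j}$. The restriction of $P$ is therefore a polynomial in $w$. As $w$ has degree~3, we get $P=\alpha F_c+\beta t^3$. Finally $DP=3\beta t^3$, so $\beta=0$. This proves the first assertion.

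If $c'(x)=c(Ax)$, the substitution $x\mapsto Ax$, $y\mapsto (A^{\mathsf T})^{-1}y$ transforms $F_c$ into $F_{c'}$. For the converse we compute the Hessian determinant of $F_c$. The row and the column indexed by $z$ each have the single nonzero entry $2t$, in position $t$. Expanding along them gives
$$-4t^2\det\begin{pmatrix}(2c_{ij})&tI\\ tI&0\end{pmatrix}=\pm4t^{2n+2}.$$
An equivalence between $F_c$ and $F_{c'}$ must thus preserve the hyperplane $t=0$. It restricts to an equivalence between $c$ and $c'$, viewed as forms in $(x,y,z)$. Passing to the quotients by the subspaces $\{v:\partial_vc=0\}$ and $\{v:\partial_vc'=0\}$ shows that they are equivalent as forms in their essential variables, and hence as forms in $x$.
\end{proof}

This lower bound is tight in every degree. If $f$ is characterized by a connected group, a form $g$ of the same degree is equivalent to $f$ exactly when $\fg_f$ and $\fg_g$ are conjugate. The conjugacy of matrix spaces in turn reduces in polynomial time to the equivalence of cubic forms~\cite{AS,FGS,GQ}.

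\end{document}
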